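# The Query Complexity of Confidence Maximization over the Viterbi Semiring

Claude

*Autonomous unpublished manuscript*

## Abstract

When a propositional formula is interpreted over the Viterbi semiring, its largest possible value is called $\mathsf{optConfVal}$. Pavan, Meel, Vinodchandran and Bhattacharyya compute this value with $O(nm\log m)$ NP queries, for formulae with $n$ variables and size $m$. We investigate how far the number of queries can be reduced. The answer is governed by
$$Q(m)=\frac{2\pi}{\ln 2}\sqrt{\frac{m}{\ln m}}.$$

We first prove that formulae of size at most $m$ have $2^{(1+o(1))Q(m)}$ distinct optimal values. We then give a zero-error randomized polynomial-time algorithm that makes $(2+\varepsilon)Q(m)$ NP queries. If time $2^{O(\sqrt m)}$ or an oracle in $\mathrm{P}^{\mathrm{NP}}$ is allowed, then $(1+o(1))Q(m)$ queries suffice.

Our main result is a lower bound with this same leading constant. Even for 3-CNF formulae, with time $2^{O(\sqrt m)}$ and an arbitrary oracle, $(1-\varepsilon)Q(m)$ queries do not suffice, unless 3-SAT with $s$ clauses can be solved in randomized time $2^{\sqrt s\,(\log s)^{O(1)}}$. For polynomial-time algorithms, the exponent $1/2$ is also optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

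## 1 Introduction

Semiring semantics replaces the two truth values by elements of a semiring. In the Viterbi semiring $([0,1],\max,\cdot,0,1)$, a variable holds a confidence score, a disjunction takes the larger of two scores, and a conjunction multiplies them. This semantics is used, for example, in provenance analysis [GT17].

Pavan, Meel, Vinodchandran and Bhattacharyya [PMVB23] studied the associated optimization problems. The problem $\mathsf{optConfVal}$ asks for the largest confidence of a formula, and $\mathsf{optConf}$ asks for an interpretation attaining it. They showed that the optimum lies in the Farey sequence of order $2^{nm\log m}$, and they located it with $O(nm\log m)$ NP queries. They also proved hardness for $\mathrm{FP}^{\mathrm{NP}[\log]}$.

Counting oracle queries has been a standard way to classify optimization problems since the work of Krentel [Kre88]. Two kinds of behaviour are familiar. The value of an unweighted problem such as MaxSAT can be found with logarithmically many queries, and this persists in some many-valued logics [HMV26]. Finding a solution, on the other hand, appears to need about one query per bit (see [GK24]). We show that $\mathsf{optConfVal}$ lies between the two, at a point determined by the distribution of the primes. We know of no published improvement on the query bound of [PMVB23].

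### 1.1 Our Results

Throughout, $Q(m)=(2\pi/\ln 2)\sqrt{m/\ln m}$, and $\varepsilon>0$ is an arbitrary constant.

1. Formulae of size at most $m$ have $2^{(1+o(1))Q(m)}$ distinct optimal values. This is unconditional (Theorem 3.1).

2. The optimum can be computed deterministically with $(1+o(1))Q(m)$ queries, either with an NP oracle in time $2^{O(\sqrt m)}$ or with a $\mathrm{P}^{\mathrm{NP}}$ oracle in polynomial time. With an NP oracle in polynomial time, $(2+\varepsilon)Q(m)$ queries suffice for a zero-error randomized algorithm, and $O(m/\log m)$ suffice for a deterministic one (Theorem 4.1).

3. Suppose that 3-SAT with $s$ clauses has no randomized algorithm running in time $2^{\sqrt s\,(\log s)^{O(1)}}$. Then no algorithm running in time $2^{O(\sqrt m)}$ computes the optimum of 3-CNF formulae with $(1-\varepsilon)Q(m)$ queries to any oracle (Theorem 4.3).

4. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm solves $\mathsf{optConfVal}$ with $O(m^{1/2-\varepsilon})$ queries, or $\mathsf{optConf}$ with $O(m^{1-\varepsilon})$ queries (Theorem 4.4).

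Under the assumption in item 3, the first two bounds of item 2 therefore have the optimal leading constant. The randomized bound is optimal up to a factor of $2+\varepsilon$.

**Remark 1.** We do not assume the Exponential Time Hypothesis, whose refutation has been announced. The assumption in item 3 follows from the randomized Satisfiability Hypothesis proposed as its replacement [MIT26]. That hypothesis excludes time $O(2^{L^{1-\delta}})$ for CNF formulae of length $L$, for every $\delta>0$.

**Remark 2.** Several of our tools come from earlier work.

- The counting argument is related to the Hardy–Ramanujan estimate for partitions into primes [HR17]. Andrews, Knopfmacher and Zimmermann [AKZ06] used such partitions to produce many distinct multinomial coefficients.
- The algorithms use hashing in the style of Stockmeyer [Sto83], the layered sampling of skip lists [Pug90], and the census technique [Hem89].
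- The lower bound enumerates oracle answers as in [Kre88]. It then uses Sivakumar's idea [Siv99] of recovering a unique witness from lists of candidates for its Reed–Solomon symbols, by the method of [ALRS98, Sud97].

*Organization.* Section 2 fixes notation. Section 3 counts the optimal values. Section 4 gives the algorithms and the lower bounds, and Section 5 lists what remains open.

## 2 Preliminaries

Formulae are in negation normal form. An *interpretation* $I$ maps variables to $[0,1]$. It extends to formulae by reading $\neg x$ as $1-I(x)$, disjunction as maximum and conjunction as product. The maximum over all $I$ is $\mathsf{optConfVal}(\varphi)$. Constants can be simplified away in polynomial time, so we assume that none occur.

The *size* of a formula is its number of literal occurrences. A 3-CNF formula has at most three literals per clause. Clauses may be repeated, and repetition affects the value. All our bounds also hold when a CNF formula is measured by its number of clauses.

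For nonnegative integers $a,b$, with $0^0=1$, put
$$h(a,b)=\max_{0\le x\le1}x^a(1-x)^b=\frac{a^ab^b}{(a+b)^{a+b}}.$$

A *proof tree* keeps all children of each conjunction it contains and one child of each disjunction. For a CNF formula, it chooses one literal from each clause. If $x_i$ labels $a_i$ of its leaves and $\neg x_i$ labels $b_i$ of them, the *value* of the tree is $\prod_i h(a_i,b_i)$.

**Proposition 2.1 ([PMVB23]).** $\mathsf{optConfVal}(\varphi)$ is the largest value of a proof tree of $\varphi$. The condition $\mathsf{optConfVal}(\varphi)\ge v$, for rational $v$, is in NP, and $\mathsf{optConfVal}\in\mathrm{FP}^{\mathrm{NP}}$.

It follows that the set of optimal values of formulae of size at most $m$ is
$$V_m=\Big\{\prod_i h(a_i,b_i)\;:\;\sum_i(a_i+b_i)\le m\Big\}.$$
Every element of $V_m$ is attained by a conjunction of literals. Every element is at least $2^{-m}$ and has denominator at most $m^m$.

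### 2.1 Queries and Complexity Assumptions

An oracle is a language, so each query returns one bit. Queries may be adaptive. An algorithm for $\mathsf{optConfVal}$ outputs the value as a fraction. A *bounded-error* algorithm is correct with probability at least $2/3$.

**Hypothesis H.** There is no constant $c$ for which a bounded-error algorithm decides satisfiability of 3-CNF formulae with $s$ clauses in time $2^{O(\sqrt s\,(\log s)^c)}$.

We use the following known results.

**Theorem 2.2 ([Dru13]).** Let $0<\gamma<1$. Suppose a randomized polynomial-time algorithm finds a satisfying assignment of every satisfiable 3-CNF formula of description length $L$ with probability at least $2^{-L^\gamma}$. Then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

**Theorem 2.3 ([VV86], in its pairwise independent form).** Let $\emptyset\ne S\subseteq\{0,1\}^n$. Choose $k$ uniformly from $\{2,\dots,n+1\}$, and choose $\chi:\{0,1\}^n\to\{0,1\}^k$ from a pairwise independent family. With probability at least $1/(8n)$, exactly one $w\in S$ has $\chi(w)=0$.

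**Theorem 2.4 ([BR94]).** Let $r\ge4$ be even, and let $X$ be a sum of $r$-wise independent $[0,1]$-valued variables, with $\mathbb E X=\mu$. For $a>0$,
$$\Pr[|X-\mu|\ge a]\le 8\big((r\mu+r^2)/a^2\big)^{r/2}.$$

We also use three textbook facts; see [vzGG13] for the last two.

- The number of primes up to $x$ is $x/\ln x+O(x/\ln^2x)$.
- Convolution of $n$-bit vectors, and multiplication and division of $n$-bit integers, have efficiently constructible circuits of size $n(\log n)^{O(1)}$.
- Bivariate polynomials over $\mathbb F_p$ can be factored in time polynomial in $p$ and the degree.

## 3 The Number of Confidence Values

**Theorem 3.1.** $\ln|V_m|=(2\pi+o(1))\sqrt{m/\ln m}$. Equivalently, $\log_2|V_m|=(1+o(1))Q(m)$.

**An Illustrative Example.** Different proof trees often have the same value. For instance,
$$h(1,2)\,h(1,3)=\tfrac4{27}\cdot\tfrac{27}{256}=h(1,1)^3.$$
We therefore describe a value by its prime factorization. The factor $h(11,2)=11^{11}2^2/13^{13}$ uses 13 leaves, and it records both 11 and 13, one in the numerator and one in the denominator. We will see that factors of this shape are asymptotically the most economical way to store information.

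Fix an efficiently computable integer $P=(2/\pi+o(1))\sqrt{m\ln m}$. Then
$$\frac{2m}{P}\sim\pi\sqrt{\frac m{\ln m}},\qquad \frac P{\ln P}\sim\frac4\pi\sqrt{\frac m{\ln m}},\qquad \frac{P^2}{\ln P}\sim\frac{8m}{\pi^2}.\tag{1}$$

### 3.1 An Upper Bound

**Lemma 3.2.** There are an integer $L\le(1+o(1))Q(m)$ and a map $\mathrm{dec}:\{0,1\}^L\to\mathbb Q_{>0}$, computable in time polynomial in $m$, whose range contains $V_m$.

*Proof.* Consider a product $\prod_i h(a_i,b_i)\in V_m$. At most $m^{0.4}$ pairs have $a_i+b_i>m^{0.6}$, and we record these pairs explicitly. Write the product of the remaining factors as $\prod_p p^{e_p}$, where $p$ ranges over the primes. We have $|e_p|\le2m\log_2m$, and we record $e_p$ for each $p\le m^{0.4}$. So far we have used $O(m^{0.4}\log m)$ bits.

An integer $1\le j\le m^{0.6}$ has at most one prime factor $p>m^{0.4}$, counted with multiplicity. If it has one, then $j^{\pm j}$ contributes $\pm j$ to $e_p$, and this is a multiple of $p$. The integers $a_i$, $b_i$ and $a_i+b_i$ have total at most $2m$. Put $f_p=e_p/p$ for $p>m^{0.4}$, and $f_p=0$ otherwise. Then $f$ belongs to
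$$\mathcal F=\Big\{(f_p)_p:\ f_p\in\mathbb Z,\ \sum_p p|f_p|\le2m\Big\}.$$
We record the lexicographic rank of $f$ in $\mathcal F$. Dynamic programming over the primes and the remaining budget recovers $f$ from its rank in polynomial time. Strings that are not well-formed records decode to 1.

It remains to bound $|\mathcal F|$. Since $\sum_{s\in\mathbb Z}e^{-|s|x}=\coth(x/2)$,
$$\ln|\mathcal F|\le\frac{2m}P+\sum_p\ln\coth\frac p{2P}=\frac{2m}P+\sum_{k\text{ odd}}\frac2k\sum_pe^{-kp/P}.$$
The prime number theorem and partial summation give $\sum_pe^{-tp}\sim1/(t\ln(1/t))$ as $t\to0$. Hence the inner sum is $(1+o(1))P/(k\ln P)$, uniformly for $k\le\ln^2P$. It is always at most $P/k$, so the larger $k$ contribute $O(P/\ln^2P)$ in total. Using $\sum_{k\text{ odd}}2/k^2=\pi^2/4$ and (1), we obtain
$$\ln|\mathcal F|\le(2\pi+o(1))\sqrt{m/\ln m}.\qquad\square$$

### 3.2 A Matching Construction

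For the hardness results we need many values that all arise from small changes to one fixed list of pairs. Put $D=\lceil\ln^3m\rceil$.

**Lemma 3.3.** Fix $\varepsilon\in(0,1)$. There is an $\eta>0$ such that, for all large $m$, we can construct in polynomial time

- an integer $N\ge(1-\varepsilon)Q(m)$,
- integer pairs $(a_i,b_i)$ for $1\le i\le T$, where $T=O(\sqrt{m/\ln m})$, and
- a circuit of size $O(TD)$ mapping $y\in\{0,1\}^N$ to integers $\alpha_i(y),\beta_i(y)\in[0,D]$, written in unary,

with the following properties.

1. Every $a_i$ and $b_i$ lies between $\sqrt m$ and $O(\sqrt{m\ln m})$, and $\sum_i(a_i+b_i)\le(1-\eta)m$.
2. The string $y$ can be computed in polynomial time from the exponents of the primes greater than $\sqrt m$ in
$$v(y)=\prod_{i=1}^T h\big(a_i+\alpha_i(y),\,b_i+\beta_i(y)\big).$$

*Proof.* For $x>0$, consider the probability distribution $\mu_x(s)=\tanh(x/2)e^{-|s|x}$ on $\mathbb Z$. Let $H(x)$ be its entropy in nats. Summing geometric series gives
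$$\sum_{s\ge1}s\mu_x(s)=\frac1{2\sinh x},\qquad H(x)=\ln\coth\frac x2+\frac x{\sinh x}.$$
Both terms of $H$ are decreasing. Expanding them in powers of $e^{-x}$ shows that each has integral $\pi^2/4$ over $(0,\infty)$. Choose a small rational $\delta>0$ and a large integer $J$ so that, with $x_j=(j+1)\delta$,
$$\sum_{j=1}^J\delta H(x_j)\ge(1-\varepsilon/3)\,\pi^2/2.\tag{2}$$

*Patterns.* For an integer $B$, put $n_{j,s}=\lfloor B\mu_{x_j}(s)\rfloor$. A *$j$-pattern* is a sequence of $B$ integers that, for each $s\ge1$, contains both $s$ and $-s$ exactly $n_{j,s}$ times. Its remaining entries are zero.

As $B\to\infty$, the number of $j$-patterns is at least $\exp(B(H(x_j)-o(1)))$. To see this, replace all entries of absolute value greater than a fixed $S$ by zero, which cannot increase the count. Apply Stirling's formula to the resulting multinomial coefficient, and then let $S$ grow.

Fix $B$ so large that, for every $j\le J$, there are at least $2^{k_j}$ patterns, for an integer $k_j$ with
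$$k_j\ln2\ge(1-\varepsilon/3)BH(x_j).\tag{3}$$
The entries of all patterns are now bounded by a constant.

*Blocks.* Let $U=\lceil\sqrt m\rceil$. For $1\le j\le J$, cut the *range* $(j\delta P,(j+1)\delta P]$ into consecutive *cells* of $U$ integers, discarding the remainder. The number of cells in a range is $(1+o(1))\delta P/U$, which tends to infinity. Since $P/\ln^2P=o(U/\ln P)$, each cell contains $(1+o(1))U/\ln P$ primes.

Group the primes of each cell into *blocks* of $B$ consecutive primes. At most $U/\ln^2m$ blocks in a cell have diameter greater than $\ln^2m$. We can therefore keep the same number $(1+o(1))U/(B\ln P)$ of blocks in every cell, all of diameter at most $\ln^2m$. Each range then has $(1+o(1))\delta P/(B\ln P)$ blocks.

A block is *inner* if it is not in the first two or last two cells of its range. Each inner block of range $j$ receives its own $k_j$ bits of $y$, and these select a $j$-pattern injectively. Every other block of the range receives a fixed $j$-pattern. In this way each prime $p$ in a block is given an integer $f(p)$. By (1), (2) and (3), the total number $N$ of bits satisfies
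$$N\ln2\ge(1-o(1))(1-\varepsilon/3)^2\,\frac{\pi^2}2\cdot\frac P{\ln P}\ge(1-\varepsilon)\,2\pi\sqrt{\frac m{\ln m}}.$$

*Pairs.* Link the $r$th block $X$ of each cell to the $r$th block $X'$ of the cell two places later, whenever that cell is in the same range $j$. Create one index $i$ for each such link, each $s\ge1$ and each $1\le u\le n_{j,s}$. Put
$$a_i=s\min X,\qquad b_i=s(\min X'-\max X).$$
Given $y$, let $p$ be the $u$th prime of $X$ with $f(p)=s$, and let $p'$ be the $u$th prime of $X'$ with $f(p')=-s$. Define $\alpha_i$ and $\beta_i$ by
$$a_i+\alpha_i(y)=sp,\qquad b_i+\beta_i(y)=s(p'-p).$$
Both lie between $0$ and $2s\ln^2m\le D$. Each depends on a constant number of bits of $y$, which gives the circuit. There are $T=O(P/\ln P)$ indices.

We have $a_i\ge\delta P\ge\sqrt m$, $b_i\ge U$ and $a_i+b_i\le sx_jP$. Hence
$$\sum_i(a_i+b_i)\le(1+o(1))\frac{P^2}{\ln P}\sum_{j=1}^J\frac{\delta x_j}{2\sinh x_j}\le(1+o(1))\frac{8m}{\pi^2}\int_\delta^\infty\frac{x\,dx}{2\sinh x}.$$
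The integral is strictly less than $\pi^2/8$. This proves property 1.

The factor of $v(y)$ with index $i$ is
$$\frac{(sp)^{sp}\,\big(s(p'-p)\big)^{s(p'-p)}}{(sp')^{sp'}}.$$
Here $s$ and $s(p'-p)$ are $O(\sqrt m)$, so they are smaller than every prime in a block. An inner block has exactly one outgoing link and one incoming link. Thus each of its primes $p$ has exponent exactly $pf(p)$ in $v(y)$. These exponents reveal the patterns, and hence $y$. $\square$

*Proof of Theorem 3.1.* Lemma 3.2 gives the upper bound. In Lemma 3.3 we have $2TD=o(m)$, so the $2^N$ distinct numbers $v(y)$ all lie in $V_m$. Since $\varepsilon$ is arbitrary, the lower bound follows. $\square$

## 4 Query Complexity of Confidence Maximization

### 4.1 Upper Bounds for General Formulae

**Theorem 4.1.** For formulae of size $m$, $\mathsf{optConfVal}$ can be computed in each of the following ways.

1. Deterministically in time $2^{O(\sqrt m)}\mathrm{poly}(|\varphi|)$, with $(1+o(1))Q(m)$ NP queries.
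2. Deterministically in polynomial time, with $(1+o(1))Q(m)$ queries to a language in $\mathrm P^{\mathrm{NP}}$.
3. For fixed $\varepsilon>0$ and large $m$, in randomized polynomial time with at most $(2+\varepsilon)Q(m)$ NP queries. The algorithm outputs the correct value or reports failure. A $1-o(1)$ fraction of its random strings succeed on all formulae of size $m$ simultaneously.
4. Deterministically in polynomial time, with $O(m/\log m)$ NP queries.

*Proof Idea:* We would like to run binary search over $V_m$, but we cannot afford to sort it in polynomial time. Extracting a single pivot from the oracle would already cost about $Q(m)$ queries. In parts 3 and 4, the algorithm therefore never learns its pivots. It learns a few counts, from which an NP machine can reconstruct the pivots for itself.

*Proof.* Take $L$ and $\mathrm{dec}$ from Lemma 3.2. Order the strings $z\in\{0,1\}^L$ by $\mathrm{dec}(z)$, breaking ties lexicographically. The set
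$$Z=\{z:\mathrm{dec}(z)\le\mathsf{optConfVal}(\varphi)\}$$
is an initial segment of this order, and membership in it is in NP. Its last element $z^*$ decodes to the optimum.

**Parts 1 and 2.** For part 1, sort all the strings and find $z^*$ by binary search. For part 2, ask for the $L$ bits of $z^*$. These bits are computable in $\mathrm{FP}^{\mathrm{NP}}$, by Proposition 2.1 followed by a prefix search.

**Part 3.** Put $d=\lceil(4/\varepsilon)\log_2L\rceil$, $t=\lceil L/d\rceil$, $r=4L$ and $\lambda=8r$. For $0\le j\le t$, put $\rho_j=2^{-(t-j)d}$.

For $1\le j\le t$, choose a random polynomial of degree less than $r$ over $\mathbb F_{2^L}$. Let $S_j$ be the set of strings at which the value of this polynomial begins with $(t-j)d$ zeros. Strings belong to $S_j$ with probability $\rho_j$, and these events are $r$-wise independent. The set $S_t$ contains every string.

Call the choice *good* if the following hold for all $1\le j\le t$.

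- Every interval of $\lambda/\rho_j$ strings meets $S_j$.
- Every interval of at most $\lambda/\rho_{j-1}$ strings contains fewer than $2\lambda2^d$ members of $S_j$.

Apply Theorem 2.4 with $a=\lambda$ for the first condition and $a=\lambda2^d$ for the second. In both cases $\mu\le a$ and $a\ge8r$, so a given interval fails with probability at most $8\cdot2^{-r}$. There are at most $4^L$ intervals. The choice is therefore good with probability at least $1-16t\,4^{-L}$. Goodness does not depend on $\varphi$.

Let $Z_0=Z$. For $j\ge1$, let $C_j=Z_{j-1}\cap S_j$ and $c_j=|C_j|$. Let $Z_j$ consist of the elements of $Z_{j-1}$ that come after all of $C_j$. Then $Z_j$ is an interval disjoint from $S_j$, and $|Z_0|\le1/\rho_0$. A good choice thus gives $c_j<2\lambda2^d$ for every $j$, which is a polynomial bound.

The oracle answers the following NP question about a list of integers $(e_1,\dots,e_j)$, given in unary:

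> Is there a strictly increasing sequence in $Z$ that consists of $e_1$ members of $S_1$, followed by $e_2$ members of $S_2$, and so on?

For the list $(c_1,\dots,c_j)$, the only such sequence lists $C_1,\dots,C_j$. Indeed, if the first $i-1$ segments are forced, then segment $i$ consists of $c_i$ distinct elements of $C_i$. Consequently, the answer for $(c_1,\dots,c_{j-1},e)$ is yes exactly when $e\le c_j$.

We find $c_1,\dots,c_t$ in turn by binary search, reporting failure if some $c_j\ge2\lambda2^d$. This takes at most $t(d+\log_2L+8)\le(1+\varepsilon/2)L$ queries. Since $Z_t$ is empty, the unique sequence for $(c_1,\dots,c_t)$ ends in $z^*$. Another $L$ NP queries reveal the bits of its last element.

**Part 4.** With $O(\log m)$ queries, find the integer $e$ for which $v^*=2^e\,\mathsf{optConfVal}(\varphi)$ lies in $[1,2)$. Let $A$ be the set of numbers in $[1,2)$ that are $2^e$ times the value of a proof tree. Say that a positive number has *scale* $j$ if it lies in $[2^{-j},2^{1-j})$. Let $j_1<\dots<j_k$ be the scales of the positive differences of elements of $A$. Each is $O(m\log m)$.

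We first show that $k=O(m/\log m)$. Select $t\ge k/3$ of these scales, pairwise at distance at least 3. For each selected scale $j$, choose $u>v$ in $A$ whose difference has that scale. Then
$$2^{-j-1}<\ln(u/v)<2^{1-j},$$
so each of these logarithms exceeds the sum of all later ones. The $2^t$ products obtained by taking one member of each pair are therefore distinct. After division by $2^{et}$, they lie in $V_{tm}$. Theorem 3.1 gives $t=O(\sqrt{tm/\ln m})$, and so $t=O(m/\ln m)$.

The existence of at least a given number of scales is an NP property, so we can find $k$ with $O(\log m)$ queries. Given $k$, an NP machine can recover $j_1,\dots,j_k$ by guessing them together with witnesses.

A *chain* for bits $c_1,\dots,c_i$ is a sequence $u_0,\dots,u_i$ in $A$ with $u_l-u_{l-1}\ge c_l2^{-j_l}$ for all $l$. For $i=1,\dots,k$, use one query to set $c_i=1$ if there is a chain for $c_1,\dots,c_{i-1},1$, and $c_i=0$ otherwise. A chain for the chosen bits always exists.

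We claim that in every chain for $c_1,\dots,c_i$, the difference $v^*-u_i$ is zero or has one of the scales $j_{i+1},\dots,j_k$. This is clear for $i=0$. By induction, $v^*-u_{i-1}<2^{1-j_i}$. If $c_i=1$, it follows that $v^*-u_i<2^{-j_i}$. If $c_i=0$, then already $v^*-u_{i-1}<2^{-j_i}$, since otherwise we could have appended $v^*$. This proves the claim.

Every chain for $c_1,\dots,c_k$ thus ends in $v^*$. A prefix search with $L$ more queries finds a string that decodes to $2^{-e}v^*$. $\square$

### 4.2 Embedding Circuits in 3-CNF Formulae

We next show that almost all of the $Q(m)$ bits in an optimal value can be used to report the output of a nondeterministic computation of nearly linear size.

**Theorem 4.2.** Fix $\varepsilon\in(0,1)$, let $m$ be large, and let $N\ge(1-\varepsilon)Q(m)$ be as in Lemma 3.3. Let $\Gamma$ be a Boolean circuit of size at most $m/\ln^8m$, with an acceptance bit and $N$ further output bits. In polynomial time we can construct a 3-CNF formula $\varphi$ of size at most $m$ with the following property. If $\Gamma$ accepts some input, then its output on some accepted input can be computed in polynomial time from $1^m$ and $\mathsf{optConfVal}(\varphi)$.

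*Proof Idea:* Unit clauses provide the fixed pairs $(a_i,b_i)$, and Boolean switches provide the adjustments $\alpha_i,\beta_i$. The danger is that the optimum violates one gate of $\Gamma$ in order to set all the switches favourably. To prevent this, each switch moves a literal between two variables with almost the same optimal confidence. All settings of the switches then have nearly the same value, so polylogarithmically many copies of each gate suffice to enforce it.

*Proof.* Take the pairs from Lemma 3.3, and put
$$M=\lceil\ln m\rceil,\qquad W=D^2M,\qquad a_i'=\lceil a_i/M\rceil,\qquad b_i'=\lceil b_i/M\rceil.$$
Introduce *switch* variables $g^+_{i,j}$ and $g^-_{i,j}$ for $1\le i\le T$ and $1\le j\le D$.

Let $\psi$ be the usual gate-by-gate 3-CNF encoding of the following statement: $\Gamma$ accepts, its output is $y$, and the switches $g^+_{i,\cdot}$ and $g^-_{i,\cdot}$ are the unary digits of $\alpha_i(y)$ and $\beta_i(y)$. For each switch $g$, also add to $\psi$ a fresh variable $e_g$ and the clauses $(g\vee e_g)$ and $(\neg g\vee\neg e_g)$.

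The formula $\varphi$ has further variables $x_i,z_i$ and three kinds of clauses.

- *Heavy clauses:* $W$ copies of each clause of $\psi$.
- *Unit clauses:* $a_i$ copies of $x_i$, $b_i$ copies of $\neg x_i$, $a'_i$ copies of $z_i$ and $b_i'$ copies of $\neg z_i$.
- *Light clauses:* one copy of each of
$$(\neg g^+_{i,j}\vee x_i),\quad(g^+_{i,j}\vee z_i),\quad(\neg g^-_{i,j}\vee\neg x_i),\quad(g^-_{i,j}\vee\neg z_i).$$

The unit clauses have total size at most $(1-\eta)m+m/M+2T$. Since $W=O(\ln^7m)$, the other clauses have total size $O(W(m/\ln^8m+TD))=o(m)$. So $\varphi$ has size at most $m$.

Define the *cost* of a proof tree to be minus the logarithm of its value. A variable whose two literals are chosen $u$ and $v$ times contributes
$$E(u,v)=-\ln h(u,v)=u\ln\frac{u+v}u+v\ln\frac{u+v}v.$$
This function is symmetric and nonnegative, and $\partial E/\partial u=\ln((u+v)/u)\ge0$. Also $E(W,1)\ge\ln W$ and $E(W,W)=W\ln4$.

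For an arbitrary truth assignment $\sigma$ to the switches, let $\alpha_i$ and $\beta_i$ count the true switches among $g^+_{i,\cdot}$ and $g^-_{i,\cdot}$, respectively. Put
$$F(\sigma)=\sum_{i=1}^T\Big[E(a_i+\alpha_i,\,b_i+\beta_i)+E(a_i'+D-\alpha_i,\,b_i'+D-\beta_i)\Big].$$
This is the cost of the variables $x_i,z_i$ when each light clause chooses its switch literal exactly if $\sigma$ makes that literal true.

**Claim 4.2.1.** $\max_\sigma F(\sigma)-\min_\sigma F(\sigma)=o(W)$.

*Proof.* Regard $\alpha_i,\beta_i$ as real numbers in $[0,D]$. Since $a_i,b_i\ge\sqrt m$, the four arguments in the $i$th summand equal $a_i$, $b_i$, $a_i/M$ and $b_i/M$, up to factors $1+O(DM/\sqrt m)$. The derivative of the summand with respect to $\alpha_i$ is therefore
$$\ln\frac{a_i+b_i}{a_i}-\ln\frac{a_i/M+b_i/M}{a_i/M}+O\Big(\frac{DM}{\sqrt m}\Big)=O\Big(\frac{DM}{\sqrt m}\Big).$$
The same holds for $\beta_i$. So each summand varies by $O(D^2M/\sqrt m)$, and there are $T=o(\sqrt m)$ summands. $\square$

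**Claim 4.2.2.** If $\psi$ is satisfiable, then the least cost of a proof tree of $\varphi$ equals the minimum of $F$ over the satisfying assignments of $\psi$.

*Proof.* Let $\sigma$ satisfy $\psi$. Choose a true literal from each heavy clause, and choose from the light clauses as in the definition of $F$. The variables of $\psi$ then cost nothing, so this tree has cost $F(\sigma)$.

Conversely, fix an optimal interpretation. Choose a literal of largest confidence from each clause, breaking ties in the same way in identical clauses. This gives a tree of least cost in which all copies of a heavy clause make the same choice. Let $C$ be the total cost of the variables of $\psi$ in this tree.

Call a switch $g$ *bad* if the tree uses both literals of $g$ or both literals of $e_g$. If it uses both literals of $e_g$, then $e_g$ costs at least $E(W,W)$. Otherwise, one of $(g\vee e_g)$ and $(\neg g\vee\neg e_g)$ chooses a literal of $g$, and that literal is used at least $W$ times. Two facts follow.

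- For a bad switch, $g$ and $e_g$ together cost at least $\ln W$. So the number $k$ of bad switches is at most $C/\ln W$.
- For any other switch, exactly one literal is used, and it is used in a heavy clause.

Let $\sigma$ be any assignment that makes the used literal of every non-bad switch true. For such a switch, the light clause whose switch literal is false must choose its other literal. Hence the tree contains all the literals of $x_i,z_i$ counted in $F(\sigma)$, with at most $k$ exceptions, all from light clauses.

Because of the unit clauses, the two counts $u,v$ of any $x_i$ or $z_i$ always satisfy $(u+v)/\min(u,v)=O(\sqrt{\ln m})$. Removing one literal thus saves at most $\ln M\le\frac12\ln W$, and additional literals never reduce the cost. The cost of the tree is therefore at least
$$F(\sigma)-\tfrac k2\ln W+C\ \ge\ F(\sigma)+C/2.\tag{4}$$

Suppose the heavy clauses choose both literals of some variable. Then $C\ge W\ln4$. By (4) and Claim 4.2.1, the cost exceeds every value of $F$, which contradicts the first paragraph. So the heavy choices are consistent, and they extend to a satisfying assignment of $\psi$. This assignment is an admissible choice of $\sigma$, and (4) proves the claim. $\square$

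By Claim 4.2.2, there is an accepted input of $\Gamma$ whose output $y$ satisfies
$$\mathsf{optConfVal}(\varphi)=v(y)\prod_{i=1}^T h\big(a_i'+D-\alpha_i(y),\,b_i'+D-\beta_i(y)\big).$$
The last product involves only primes below $\sqrt m$, since $a_i'+b_i'+2D=O(\sqrt{m/\ln m})$. We find the exponents of the primes up to $m$ by trial division and recover $y$ by Lemma 3.3. $\square$

### 4.3 Lower Bounds

**Theorem 4.3.** Assume Hypothesis H, and fix $\varepsilon\in(0,1)$ and any oracle. No bounded-error algorithm running in time $2^{O(\sqrt m)}$ computes $\mathsf{optConfVal}$ on 3-CNF formulae of size $m$ with at most $(1-\varepsilon)Q(m)$ queries for all large $m$.

*Proof.* Suppose $\mathcal A$ is such an algorithm. Let $\theta$ be a 3-CNF formula with $s$ clauses and $n\le3s$ variables, where $s$ is large. We show how to decide whether $\theta$ is satisfiable without using an oracle.

Put $m=\lceil s\ln^cs\rceil$, for a constant $c$ chosen below. Take $N$ from Theorem 4.2, applied with $\varepsilon/2$. By Theorem 3.1, $N=\Theta(Q(m))$, so $N\le s$. On the formulae produced by Theorem 4.2, $\mathcal A$ makes at most $q$ queries, where
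$$q\le N-\tfrac\varepsilon2Q(m).\tag{5}$$

*The circuits.* Choose $\chi$ as in Theorem 2.3, using a random affine map over $\mathbb F_2$ with a Toeplitz matrix. This family is pairwise independent, and $\chi$ can be evaluated with one convolution.

Find a prime $p$ with $2^{N-1}<p<2^N$. Cut each $w\in\{0,1\}^n$ into pieces of at most $N-1$ bits, and use them as the coefficients of a polynomial $f_w\in\mathbb F_p[X]$. This polynomial determines $w$ and has degree less than $n$.

For each $t\in\mathbb F_p$, let $\Gamma_t$ be a circuit that outputs $f_w(t)$, and that accepts $w$ exactly when $w$ satisfies $\theta$ and $\chi(w)=0$. Horner's rule evaluates $f_w(t)$ with $O(s/N)$ operations modulo $p$, each using $N(\log N)^{O(1)}$ gates. So $\Gamma_t$ has size $s(\log s)^{O(1)}$, with an exponent independent of $c$. Choose $c$ so that this size is at most $m/\ln^8m$. Let $\varphi_t$ be the formula that Theorem 4.2 produces from $\Gamma_t$.

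*The lists.* For each $t$, choose $2N$ independent random strings for $\mathcal A$. Run $\mathcal A$ on $\varphi_t$ with each of these strings and each of the $2^q$ possible sequences of oracle answers. Abort any run that exceeds the time or query bound. Decode the outputs as in Theorem 4.2, discarding any that do not yield an element of $\mathbb F_p$. We obtain a list $\Lambda_t\subseteq\mathbb F_p$ of size at most $\ell=2N2^q$. By (5), $\ell\le p/(4n)$ for large $s$.

Suppose exactly one satisfying assignment $w$ of $\theta$ has $\chi(w)=0$. For each random string, one of the answer sequences is the true one. Hence $f_w(t)\notin\Lambda_t$ with probability at most $3^{-2N}$. With probability at least $1/2$, we therefore have $f_w(t)\in\Lambda_t$ for every $t$.

*Recovering the assignment.* By solving a linear system, find a nonzero $G\in\mathbb F_p[X,Y]$ with
$$\deg_XG\le(p-1)/2,\qquad\deg_YG\le2\ell,$$
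that vanishes at every point $(t,u)$ with $u\in\Lambda_t$. Such a polynomial exists, because there are $(2\ell+1)(p+1)/2>p\ell$ coefficients and at most $p\ell$ constraints.

The polynomial $G(X,f_w(X))$ has degree at most $(p-1)/2+2\ell n<p$. In the event above it vanishes on all of $\mathbb F_p$, so it is zero. Thus $Y-f_w(X)$ divides $G$. We factor $G$, read off an assignment from each factor of this form, and accept if one of these assignments satisfies $\theta$.

This procedure never accepts an unsatisfiable formula. It accepts a satisfiable one with probability at least $1/(16n)$. After $O(n)$ repetitions it has bounded error, and its total running time is
$$2^{O(N)}\cdot2^{O(\sqrt m)}=2^{O(\sqrt s\,(\log s)^{c/2})}.$$
This contradicts Hypothesis H. $\square$

The exponent $1/2$ also follows from a standard structural assumption. Under that assumption, finding an optimal interpretation needs almost quadratically more queries than the randomized algorithm of Theorem 4.1 uses to find its value.

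**Theorem 4.4.** Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $\varepsilon\in(0,1/2)$ and any oracle. On 3-CNF formulae of size $m$, no bounded-error polynomial-time algorithm solves $\mathsf{optConfVal}$ with $O(m^{1/2-\varepsilon})$ queries, or $\mathsf{optConf}$ with $O(m^{1-\varepsilon})$ queries.

*Proof.* Let $\theta$ be a satisfiable 3-CNF formula of description length $L$. We may assume that $L$ is large.

For $\mathsf{optConfVal}$, take $m=\lceil L^2\ln^2L\rceil$ and apply Theorem 4.2 with parameter $1/2$, so that $N\ge L$. Use the circuit that accepts the satisfying assignments of $\theta$ and outputs its input, padded with zeros. The optimal value of the resulting formula reveals a satisfying assignment of $\theta$.

For $\mathsf{optConf}$, use $\theta$ itself. An optimal interpretation has value 1, so every clause contains a literal of confidence 1. Rounding the interpretation gives a satisfying assignment.

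In either case, the supposed algorithm makes $O(L^{1-\varepsilon})$ queries. Answering them with random bits gives a polynomial-time algorithm, with no oracle, that finds a satisfying assignment with probability at least $2^{-L^{1-\varepsilon/2}}$. Theorem 2.2 then gives $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. $\square$

## 5 Conclusion

An optimal Viterbi value of a formula of size $m$ can carry $(1+o(1))Q(m)$ bits and no more. Under Hypothesis H, an efficient algorithm must in the worst case obtain almost all of these bits from its oracle.

Three questions remain. First, for randomized polynomial time with an NP oracle, our upper and lower bounds differ by a factor of two. Second, for uniform deterministic polynomial time with an NP oracle, we only prove an upper bound of $O(m/\log m)$ queries. A good random string in Theorem 4.1 depends only on $m$, and constructing one efficiently would reduce this bound to $O(\sqrt{m/\log m})$. Third, our hard formulae repeat clauses, and we do not know whether the constant $2\pi$ persists when all clauses must be distinct.
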